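# Nonnegativity Constraints Can Break the Square-Root Barrier for Greedy Sparse Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit (OMP) and its nonnegative variant (NOMP) build a sparse code one atom at a time. On overcomplete dictionaries, the standard guarantees that they never select a wrong atom for a $k$-sparse input require a data dimension $m$ of order $k^2$. We show that nonnegativity can change this exponent. We first give a necessary and sufficient condition for NOMP to select only correct atoms, assuming that any $k+1$ atoms are linearly independent. We then study well-conditioned dictionaries (restricted isometry constant at most $1/2$) with $k^2$ unit atoms, whose entries may have either sign. In this class OMP needs $m=\Omega(k^2)$, even for nonnegative codes. We give a randomized construction with $m=O(k^{7/4}\log^3k)$ on which NOMP finds every nonnegative $k$-sparse support in $k$ rounds. It does so under any noise of norm at most one sixth of the smallest coefficient. In the same class NOMP needs $m=\Omega(k^{5/3}/\log^4k)$, and the gap between these two exponents remains open. For the noiseless nonnegative homotopy encoder, the optimal dimension in this class is $k^{3/2}$, up to logarithmic factors.

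## 1. Introduction

We consider encoders that represent a data vector by greedily selecting atoms from a dictionary. An encoder with a budget of $k$ rounds cannot afford a mistake on an input made of $k$ atoms, because one wrong selection changes the support of the code. We would like the encoder to make no mistake on any such input, even after the input is perturbed.

Lin and Kung (2014) observed that constraining the code to be nonnegative makes OMP considerably more stable. Their analysis assumes $\mu k<1$, where $\mu$ is the coherence of the dictionary, and it improves the noise bound for OMP by a constant factor. A dictionary with at least $2m$ atoms in $\mathbb R^m$ has $\mu\ge 1/\sqrt{2m}$ (Welch, 1974). Coherence guarantees for both encoders therefore stop at $k\approx\sqrt m$. This leaves open whether nonnegativity can be worth more than a constant.

In this work, we show that it can. OMP is misled by correlations of either sign. To first order, NOMP is misled only by positive ones. The Welch bound forces atoms to be correlated, but it allows all the large correlations to be negative. We construct dictionaries of this kind that are also well conditioned.

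There are two main findings:

- **An exact criterion.** Suppose that any $k+1$ atoms are independent. Then NOMP never selects a wrong atom on a nonnegative $k$-sparse input if and only if the following holds: whenever one atom is regressed on at most $k$ others, the *positive* coefficients sum to less than one.

- **A polynomial separation.** On well-conditioned dictionaries with $k^2$ atoms, error-free selection requires three different powers of $k$ for OMP, NOMP and the nonnegative homotopy encoder (Table 1). OMP permits compression by only a constant factor. NOMP permits compression by a power of $k$, and it still tolerates noise proportional to the smallest coefficient.

*Table 1.* The least dimension in which some well-conditioned dictionary with $k^2$ unit atoms gives error-free selection on all nonnegative $k$-sparse inputs. Constant factors are omitted.

| Encoder | Necessary | Sufficient |
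|---|---|---|
| OMP | $k^2$ | $k^2$ (orthonormal atoms) |
| NOMP | $k^{5/3}/\log^4k$ | $k^{7/4}\log^3k$ |
| Nonnegative homotopy | $k^{3/2}$ | $k^{3/2}\log^3k$ |

Our codes are nonnegative, but our dictionaries have signed entries, unlike those of Lin and Kung. Among well-conditioned dictionaries this is necessary. We show that the quadratic barrier returns if all correlations are nonnegative. It also returns if there are $k^3$ or more atoms.

## 2. Related Work

Tropp (2004) characterized error-free selection by OMP through the exact recovery condition, which bounds the full $\ell_1$ norm of the regression coefficients. Donoho et al. (2006) proved stability under a coherence condition. Restricted isometry gives a $k$-round guarantee when its constant is of order $k^{-1/2}$ (Davenport & Wakin, 2010), and that order is sharp (Mo, 2015). Rauhut (2008) proved obstructions to uniform greedy recovery for random Fourier measurements. A quadratic lower bound for OMP is thus the expected baseline, and we prove one only for comparison. Garg et al. (2026) prove a nearly quadratic bound for linear decoders when there are at least about $k^3$ atoms.

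Nonnegative pursuit was analyzed by Bruckstein et al. (2008) and Lin and Kung (2014). The closest $k$-round result that we know is that of Nguyen et al. (2021), who obtain recovery under $\mu<1/(2k-1)$. These coherence conditions do not distinguish negative correlations from positive ones. Nearly linear dimension is known to suffice for different tasks: recovering a signal fixed before the dictionary is drawn (Tropp & Gilbert, 2007), recovery with extra rounds and wrong selections (Zhang, 2011), and nonnegative linear programming (Donoho & Tanner, 2005).

The homotopy encoder follows the positive Lasso path of Efron et al. (2004). Donoho and Tsaig (2008) studied the $k$-step property of the signed version. The quantity $\sigma_k$ below is a uniform version of the conditions of Fuchs (2004) and Itoh et al. (2017). Our contribution for this encoder is to determine the dimension that the condition requires.

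Our construction starts from the classical two-weight code of an elliptic quadric (see Calderbank & Kantor, 1986). We use the reduction of restricted isometry to flat vectors from Bourgain et al. (2011). The separate treatment of large degrees is in the spirit of Friedman et al. (1989), and the use of small witness sets is in the spirit of Kleitman and Winston (1982). One lower bound uses the positivity of entrywise powers of a Gram matrix, as in Delsarte et al. (1977).

## 3. Exact Encoding with Nonnegativity Constraints

Let $D\in\mathbb R^{m\times n}$ have unit columns $d_1,\dots,d_n$, let $G=D^TD$, and let $2\le k<n$. We write $G_S$ for a principal submatrix and $G_{Sj}$ for the entries of column $j$ in the rows $S$. Vectors indexed by $S$ are extended by zero, and $v=v_+-v_-$ is the decomposition into positive and negative parts. The letters $c,C$ denote positive absolute constants. Logarithms are natural.

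The restricted isometry constant is $\delta_s=\max_{|S|\le s}\|G_S-I\|$. We call $D$ *well conditioned* if $\delta_{k+1}\le1/2$. Every dictionary with $\mu k\le1/2$ is well conditioned.

### 3.1. The Encoders

Given a data vector $x$, NOMP starts with the residual $x$ and repeats three steps:

1. Select an atom whose correlation with the residual is largest. Stop if no correlation is positive.
2. Fit $x$ by nonnegative least squares on all the atoms selected so far.
3. Subtract the fit from $x$ to obtain the new residual.

OMP uses absolute correlations and unconstrained least squares instead.

The *nonnegative homotopy encoder* follows the solution of
$$\min_{w\ge0}\ \tfrac12\|x-Dw\|_2^2+\lambda\mathbf 1^Tw$$
as $\lambda>0$ decreases to zero. At each $\lambda$, it may select any atom whose correlation with the residual equals $\lambda$.

We call an encoder *$k$-exact* on $D$ if, for every $z\ge0$ with at most $k$ nonzeros, it can select only atoms of $\operatorname{supp}z$ on the input $Dz$, however ties are broken.

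### 3.2. An Exact Recovery Condition

For $j\notin S$, let $\beta(S,j)=G_S^{-1}G_{Sj}$ be the coefficients in the regression of $d_j$ on the atoms in $S$. Define
$$\rho_k=\max_{|S|\le k,\ j\notin S}\|\beta(S,j)_+\|_1,\qquad \sigma_k=\max_{|S|\le k,\ j\notin S}\mathbf 1^T\beta(S,j).$$
The empty set is allowed, so both numbers are nonnegative.

**Theorem 1.** *Suppose that any $k+1$ atoms are linearly independent.*

*(a) NOMP is $k$-exact if and only if $\rho_k<1$. In that case it returns $z$ after $\|z\|_0$ rounds.*

*(b) The nonnegative homotopy encoder is $k$-exact if and only if $\sigma_k<1$. In that case no coefficient ever decreases along its path, so it inserts at most $k$ atoms and removes none.*

A negative regression coefficient could be harmful if it were multiplied by a very negative residual correlation. The next lemma shows that this is never the worst case.

**Lemma 1.** *Let $T,U$ be disjoint, let $S=T\cup U$ have at most $k$ elements, and let $\theta\in\{0,1\}$. Suppose that $h$ is supported on $S$ and*
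$$(Gh)_T=\theta\mathbf 1,\qquad h_U\ge0,\qquad (Gh)_U\le\mathbf 1.$$
*Then for every $j\notin S$, we have $(Gh)_j\le\rho_k$ if $\theta=0$, and $(Gh)_j\le\sigma_k$ if $\theta=1$.*

*Proof.* We use induction on $|U|$. The equations define an affine space of dimension $|U|$, parametrized by $h_U$. The inequalities cut out a bounded polytope in it, since they imply $h^TGh\le\|h\|_1$. It suffices to consider a vertex, where at least $|U|$ inequalities are tight.

If $h_i=0$ for some $i\in U$, we apply the induction hypothesis to $T$ and $U\setminus\{i\}$. Otherwise $(Gh)_U=\mathbf 1$, a case that includes $U=\emptyset$. Then
$$(Gh)_j=\beta(S,j)^T(\theta\mathbf 1_T+\mathbf 1_U),$$
which satisfies the stated bound. □

*Proof of Theorem 1.* We use the following standard fact for $i\in S$:
$$\text{row $i$ of $G_S^{-1}$ is a positive multiple of }\ \mathbf 1_{\{i\}}-\beta(S\setminus\{i\},i).\tag{1}$$

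*Sufficiency in (a).* Let $S=\operatorname{supp}z$, and suppose that the selected atoms form any proper subset of $S$. Let $w$ be the current fit, and put $T=\operatorname{supp}w$, $U=S\setminus T$ and $h=z-w$. Then $h_U=z_U>0$. Optimality of $w$ gives $(Gh)_T=0$, and it also shows that no selected atom has positive correlation.

The number $\lambda=\max_{i\in U}(Gh)_i$ satisfies
$$0<\|Dh\|_2^2=\sum_{i\in U}z_i(Gh)_i\le\lambda\|z_U\|_1.\tag{2}$$
By Lemma 1 applied to $h/\lambda$, every atom outside $S$ has correlation at most $\rho_k\lambda<\lambda$. So NOMP selects a new atom of $S$. After $|S|$ rounds the fit is $z$.

*Necessity in (a).* Suppose that $\rho_k\ge1$. Choose a smallest $S$ for which some $\beta=\beta(S,j)$ has $\|\beta_+\|_1\ge1$. Put
$$U=\{i:\beta_i>0\},\qquad T=S\setminus U,\qquad h=G_S^{-1}\mathbf 1_U.$$
By (1) and minimality, $h_U>0$. Hence $z=\mathbf 1_T+\varepsilon h$ is positive on $S$ for small $\varepsilon>0$.

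We claim that NOMP first selects all of $T$ on the input $Dz$. By minimality, $\rho_{|T|}<1$. Take $\varepsilon=0$ and any selected set $T'\subsetneq T$. The sufficiency argument shows that the best atom of $T\setminus T'$ has positive correlation and strictly beats every atom outside $T$. There are finitely many sets $T'$, and projection onto a closed convex cone is continuous. These inequalities therefore persist for small $\varepsilon$, which proves the claim.

Since $(Gh)_T=0$, the fit at that point is $\mathbf 1_T$ and the residual is $\varepsilon Dh$. The largest correlation within $S$ is $\varepsilon$, whereas atom $j$ has correlation $\varepsilon\|\beta_+\|_1\ge\varepsilon$. A wrong atom can be selected next.

*Part (b).* Suppose that $\sigma_k<1$. Let $w$ solve the penalized problem restricted to $S=\operatorname{supp}z$. Lemma 1 applies to $(z-w)/\lambda$ with $T=\operatorname{supp}w$ and $\theta=1$. Every atom outside $S$ thus has correlation at most $\sigma_k\lambda<\lambda$. So $w$ is the unique solution of the full problem, and no wrong atom can be selected. On a piece of the path with support $T$, we have $-dw_T/d\lambda=G_T^{-1}\mathbf 1$, which is positive by (1).

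Conversely, choose a smallest $S$ with $\mathbf 1^T\beta(S,j)\ge1$ for some $j$. By (1), $z=G_S^{-1}\mathbf 1$ is positive on $S$. On the input $Dz$, the atoms of $S$ have correlation $1$ and atom $j$ has correlation at least $1$. The first selection can be wrong. □

### 3.3. Stability Under Noisy Data

A margin in the exact condition gives a noise tolerance that does not deteriorate with $k$.

**Theorem 2.** *Let $D$ be well conditioned, with $\rho_k\le1/2$. Let $z\ge0$ have between $1$ and $k$ nonzeros, the smallest being $z_{\min}$. If $x=Dz+e$ and*
$$\|e\|_2\le z_{\min}/6,$$
*then after $\|z\|_0$ rounds NOMP returns a code $z'$ with the same support as $z$, and $\|z'-z\|_2\le\sqrt2\,\|e\|_2$.*

*Proof.* Let $S=\operatorname{supp}z$. Write $x=Dz'+e'$, where $z'$ is supported on $S$ and $e'$ is orthogonal to the atoms of $S$. Then $\|z'-z\|_2\le\sqrt2\|e\|_2$ and $\|e'\|_2\le\|e\|_2$. In particular, all entries of $z'$ on $S$ exceed $\frac34z_{\min}$.

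As long as only atoms of $S$ have been selected, $e'$ affects neither the fit nor the correlations within $S$. By (2) applied to $z'$, the best correlation within $S$ is
$$\lambda\ge\frac{\|z'_U\|_2^2}{2\|z'_U\|_1}\ge\frac38z_{\min}.$$
Every other atom has correlation at most $\lambda/2+z_{\min}/6<\lambda$. NOMP therefore selects all of $S$ and returns $z'$. □

### 3.4. A One-Sided Coherence Test

Let $\mu_+=\max_{i\ne j}(G_{ij})_+$ be the largest positive correlation between atoms.

**Lemma 2.** *Let $\delta=\delta_{k+1}<1$. Then*
$$\rho_k\le\mu_+k+\frac{\delta^2\sqrt k}{1-\delta}.$$
*Moreover, $\sigma_k<1$ whenever $\mu_+k<1-\delta$.*

*Proof.* Put $g=G_{Sj}$, so that $\|g\|_2\le\delta$. We have $\beta(S,j)=g+(G_S^{-1}-I)g$ and $\|G_S^{-1}-I\|\le\delta/(1-\delta)$. This gives the first bound.

For the second, use induction on $|S|$. By (1), the induction hypothesis gives $h=G_S^{-1}\mathbf 1>0$. Hence
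$$\mathbf 1^T\beta(S,j)=g^Th\le\mu_+\mathbf 1^Th\le\frac{\mu_+k}{1-\delta}<1.\qquad\square$$

Once the positive correlations are below $c/k$, NOMP needs a restricted isometry constant of order only $k^{-1/4}$, in place of the $k^{-1/2}$ in the guarantee for OMP. The homotopy encoder needs only a constant.

## 4. Dictionaries Beyond the Square-Root Barrier

In this section, we meet the conditions of Lemma 2 in subquadratic dimension.

**Theorem 3.** *For all sufficiently large $k$ and all $k<n\le k^2$, there are well-conditioned dictionaries with $n$ atoms and entries $\pm1/\sqrt m$ of the following two kinds.*

*(a) The dimension is $m\le Ck^{7/4}\log^3k$, and $\rho_k\le1/2$. Thus NOMP is $k$-exact and has the noise tolerance of Theorem 2.*

*(b) The dimension is $m\le Ck^{3/2}\log^3k$, and the nonnegative homotopy encoder is $k$-exact.*

*Each can be generated in time polynomial in $k$, with failure probability $O(k^{-4})$.*

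Independent random signs would give positive correlations of order $m^{-1/2}$, which is too large. We start instead from an algebraic frame whose positive correlations are much smaller. We then stack randomly shuffled copies of it. Stacking preserves the bound on positive correlations, and we will show that it gives good conditioning.

### 4.1. A Frame with Small Positive Correlations

Let $q$ be a large power of two, and put
$$M=(q-1)(q^2+1),\qquad\alpha=\frac1{q^2+1},\qquad\gamma=\frac{q^2}M.$$
Note that $M\le q^3$ and $1/q\le\gamma\le2/q$.

We use one classical fact (see Calderbank & Kantor, 1986). The projective space $\mathrm{PG}(3,q)$ contains a set of $q^2+1$ points, an elliptic quadric, that meets every plane in either $1$ or $q+1$ points. Let $\Omega\subset\mathbb F_q^4$ consist of the $M$ nonzero vectors that represent these points. For $a\in\mathbb F_q^4$, define
$$\varphi_a=M^{-1/2}\big((-1)^{\operatorname{Tr}(\omega\cdot a)}\big)_{\omega\in\Omega},$$
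where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Orthogonality of characters gives
$$\sum_a\varphi_a=0,\qquad\sum_a\varphi_a\varphi_a^T=\frac{q^4}MI.\tag{3}$$

Let $a\ne b$. A point of the quadric contributes $q-1$ to $M\langle\varphi_a,\varphi_b\rangle$ if it lies on the plane $(a-b)^\perp$, and it contributes $-1$ otherwise. So the inner product is $\alpha$ when the plane contains $q+1$ points of the quadric, and $\alpha-\gamma$ when it contains one. Call $a$ and $b$ *adjacent* in the second case.

With $A$ the adjacency matrix and $J$ the all-ones matrix, the Gram matrix of the frame is
$$(1-\alpha)I+\alpha J-\gamma A.$$
Its rows sum to zero by (3), so every vertex has degree $M$.

The Gram matrix is positive semidefinite. Hence $\gamma A_W\preceq I+\alpha J\preceq3I$ whenever $|W|\le2q^2$. Since $A_W$ is nonnegative, its largest eigenvalue equals its norm. It follows that
$$\|A_{XH}\|\le3q\quad\text{whenever }|X|,|H|\le q^2.\tag{4}$$

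### 4.2. Controlling Large Degrees

For a set $X$ of size $u\le q^2$, let $\deg_X(a)$ be the number of neighbors of $a$ in $X$. Define
$$\Delta_u=4\sqrt u+6\log q,\qquad Y(X)=q^{-2}\sum_a\big(\deg_X(a)-\Delta_u\big)_+^2.$$

We use the comparison theorem of Hoeffding (1963, Theorem 4). It states that a convex function of a sum sampled without replacement has expectation at most that obtained by sampling with replacement.

**Lemma 3.** *If $X$ is a uniformly random set of size $u\le q^2$, then $\mathbb E\exp(Y(X)/18)\le\exp(q^{-2})$.*

*Proof.* Let $N(W)$ be the set of vertices adjacent to some vertex of $W$, and put
$$Z(X)=\max_W\big(|X\cap N(W)|-\Delta_u|W|\big).$$
We first show that $Z(X)\ge Y(X)/18$ for every $X$.

The set $H=\{a:\deg_X(a)>\Delta_u\}$ has fewer than $q^2$ elements. Otherwise, $q^2$ of them would have squared degrees summing to more than $16q^2u$, contrary to (4). Put
$$\eta_a=\frac{(\deg_X(a)-\Delta_u)_+}{9q^2},\qquad v=A_{XH}\,\eta_H.$$

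Place each $a$ in $W$ independently with probability $1-\exp(-\eta_a)\le\eta_a$. A point $b\in X$ lies in $N(W)$ with probability $1-\exp(-v_b)\ge v_b-v_b^2/2$. Averaging over $W$ and using (4), we obtain
$$Z(X)\ge\sum_a\eta_a\big(\deg_X(a)-\Delta_u\big)-\frac{9q^2}2\|\eta\|_2^2=\frac{Y(X)}9-\frac{Y(X)}{18}.$$

Now fix $W$ and let $X$ be random. The set $N(W)$ has density at most $|W|/q$. By Hoeffding's comparison,
$$\mathbb E\exp|X\cap N(W)|\le\exp(2u|W|/q)\le\exp(2\sqrt u\,|W|).$$
Summing over all $W$ gives
$$\mathbb E\exp Z(X)\le\sum_Wq^{-6|W|}=(1+q^{-6})^{q^4}\le\exp(q^{-2}).\qquad\square$$

### 4.3. Stacking Shuffled Copies

Let $n=q^4$ and $1\le r\le q$. Take independent uniformly random bijections $\pi_1,\dots,\pi_r$ from $\{1,\dots,n\}$ to $\mathbb F_q^4$, and set
$$d_i=r^{-1/2}\big(\varphi_{\pi_1(i)},\dots,\varphi_{\pi_r(i)}\big)\in\mathbb R^{rM}.\tag{5}$$
These atoms have unit norm, and $\mu_+\le\alpha<q^{-2}$.

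**Lemma 4.** *With probability at least $1-8/n^2$, the dictionary (5) satisfies $\delta_{q^2}\le C(\log^3q)/r$.*

*Proof.* We first show that all disjoint index sets $T,U$, of sizes $t,u$ with $1\le u\le t\le q^2$, satisfy
$$|\mathbf 1_T^TG\mathbf 1_U|\le\vartheta\sqrt{tu},\qquad\vartheta=C(\log^2q)/r.\tag{6}$$
Write $X_\ell=\pi_\ell(U)$. Then
$$\mathbf 1_T^TG\mathbf 1_U=\alpha tu-\frac\gamma r\sum_{\ell=1}^r\sum_{i\in T}\deg_{X_\ell}(\pi_\ell(i)).\tag{7}$$
We condition on the sets $X_\ell$. The sets $\pi_\ell(T)$ are then independent uniform $t$-subsets of their complements.

*The mean and variance.* Fix $X=X_\ell$ and let $w=\sum_{b\in X}\varphi_b$. We have $\|w\|_2^2\le u+\alpha u^2\le2u$. For $a\notin X$,
$$\alpha u-\gamma\deg_X(a)=\langle\varphi_a,w\rangle.$$
Let $a$ be uniform outside $X$. By (3), this quantity has mean $-\|w\|_2^2/(n-u)$ and second moment at most $Cu/q^3$. So the conditional mean of (7) has absolute value at most $4tu/q^4\le4\sqrt{tu}/r$. Also, $\deg_X(a)$ has variance at most $Cu/q$.

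Put $\Delta=\Delta_u+q\sqrt{u/t}$. We split each degree into its capped value $\min(\deg,\Delta)$ and its excess $(\deg-\Delta)_+$.

*The excess.* Apply Lemma 3 to the $r$ independent copies. Markov's inequality gives, for each fixed $U$,
$$\Pr\Big[\sum_\ell Y(X_\ell)>54u\log n\Big]\le2n^{-3u}.$$
With probability at least $1-4/n^2$, this event occurs for no $U$. Since $(y-s)_+\le y_+^2/(4s)$ for $s>0$, we then have
$$\sum_\ell\sum_a\big(\deg_{X_\ell}(a)-\Delta\big)_+\le\frac{q^2\sum_\ell Y(X_\ell)}{4q\sqrt{u/t}}\le Cq\sqrt{tu}\log q.$$
This bounds the excess part of the double sum in (7) for every $T$. It also bounds the conditional mean of that part.

*The capped values.* Capping does not increase the variance. By Hoeffding's comparison, Bernstein's inequality applies to the $rt$ capped terms. Except with probability $2n^{-4t}$, their sum differs from its conditional mean by at most
$$C\Big(\sqrt{rt\cdot\frac uq\cdot t\log q}+\Delta t\log q\Big)\le Cq\sqrt{tu}\log^2q.$$
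Here we used $r\le q$ and $t\le q^2$. For each $t$ there are at most $n^{2t}$ pairs $(T,U)$, so the total failure probability is at most $4/n^2$.

Multiplying the last two bounds by $\gamma/r\le2/(qr)$ and adding the conditional mean proves (6).

*General vectors.* Let $K=q^2$. Decompose the positive and negative parts of a $K$-sparse vector $y$ into level sets. This gives $y=\sum_i c_i\mathbf 1_{S_i}$ with $S_i\subset\operatorname{supp}y$. Summation by parts, the inequality $\sqrt i-\sqrt{i-1}\le i^{-1/2}$, and Cauchy–Schwarz give
$$\sum_i|c_i|\sqrt{|S_i|}\le\sqrt{2(1+\log K)}\,\|y\|_2.$$
By (6), two such vectors with disjoint supports satisfy
$$|y^TGy'|\le2\vartheta(1+\log K)\|y\|_2\|y'\|_2.$$
Finally, if $R$ is a uniformly random index set, then $y^T(G-I)y=4\,\mathbb E\,y_R^TGy_{R^c}$. Hence $\delta_K\le4\vartheta(1+\log K)$. □

*Proof of Theorem 3.* Let $q$ be the least power of two with $q^2\ge4k$. Then $\mu_+k\le1/4$ and $M\le Ck^{3/2}$.

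For (a), take $r=\lceil Ck^{1/4}\log^3q\rceil$, which is at most $q$ for large $k$. For a suitable $C$, Lemma 4 gives $\delta_{k+1}\le k^{-1/4}/4$. Lemma 2 then gives $\rho_k\le1/4+1/12$.

For (b), take $r=\lceil C\log^3q\rceil$, so that $\delta_{k+1}\le1/2$. Lemma 2 gives $\sigma_k<1$.

In both cases there are $q^4\ge k^2$ atoms, and discarding atoms preserves all these properties. Theorems 1 and 2 complete the proof. □

## 5. Limits of Exact Encoding

Throughout this section, $D$ is well conditioned. Any $k$ entries in a row of $G$ then have squares summing to at most $2$, because $\|D_T^Td_j\|_2^2\le\|G_T\|$. We will bound the size of $G$ and use the rank inequality
$$\|G_V\|_F^2\ge\frac{(\operatorname{tr}G_V)^2}{\operatorname{rank}G_V}\ge\frac{|V|^2}m.\tag{8}$$

### 5.1. The Cost of the First Round

**Theorem 4.** *Let $D$ be well conditioned.*

*(a) If OMP is $k$-exact, then $m\ge\min(n/30,\,k^2/8)$.*

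*(b) If NOMP or the nonnegative homotopy encoder is $k$-exact, then $m\ge c\min(n,k^{3/2})$. If in addition $n\ge k^2$, then $m\ge c\min(\sqrt{nk},k^2)$.*

*(c) If either of these two encoders is $k$-exact and all entries of $G$ are nonnegative, then the bound in (a) holds.*

*Proof.* Fix $j$, and let $U$ be a set of at most $k$ other atoms with $G_{jl}\ge a>0$ for all $l\in U$. Let $z$ minimize $z^TGz$ over probability vectors on $U$. On the support of $z$, optimality gives $(Gz)_l=z^TGz\le2/|U|$. On the other hand, $(Gz)_j\ge a$. The first selection on the input $Dz$ must be correct, so $a\le2/|U|$. For each of the three encoders, we conclude that
$$\text{the $i$-th largest off-diagonal entry of each row is at most }2/i,\quad i\le k.\tag{9}$$

For OMP, the same argument applies to the entries of $-G$. The squared norm of each row is then at most $1+8\sum_ii^{-2}+4n/k^2\le15+4n/k^2$. With (8), this proves (a). If there are no negative entries, the same bound follows from (9) alone, which proves (c).

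For (b), put $L=3+2\log k$. By (9), the positive entries of a row within a set $V$ sum to at most $L+2|V|/k$. Since $\mathbf 1_V^TG\mathbf 1_V\ge0$,
$$\sum_{j,l\in V}|G_{jl}|\le2|V|\big(L+2|V|/k\big).\tag{10}$$
In each row, the $k$ entries of largest magnitude have squares summing to at most $2$. All other entries have magnitude at most $\sqrt{2/k}$. Hence
$$n^2/m\le\|G\|_F^2\le Cn+Cn^2k^{-3/2},$$
which is the first claim.

The entrywise cube of $G$ is also positive semidefinite. Thus (9) gives
$$\sum_{j,l}|G_{jl}|^3\le2\sum_{j,l}(G_{jl})_+^3\le Cn(1+n/k^3).$$
For $n\ge k^2$, Cauchy–Schwarz and (10) now yield
$$\frac{n^4}{m^2}\le\Big(\sum_{j,l}|G_{jl}|\Big)\Big(\sum_{j,l}|G_{jl}|^3\Big)\le C\Big(\frac{n^3}k+\frac{n^4}{k^4}\Big).\qquad\square$$

### 5.2. The Cost of Later Rounds

For the homotopy encoder, Theorem 4(b) matches Theorem 3(b) up to logarithmic factors. NOMP needs a strictly larger exponent.

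**Theorem 5.** *If $D$ is well conditioned and NOMP is $k$-exact, then*
$$m\ge c\min\Big(\frac n{\log^2k},\ \frac{k^{5/3}}{\log^4k}\Big).$$

We may assume that $k$ is large. By Theorem 1, $\rho_k<1$. This condition bounds only positive regression coefficients. We will show that it also bounds negative coefficients, on those atoms that correlate positively with a fixed sum of atoms. A random sum has many such atoms. Put $k'=\lfloor k/2\rfloor$, and keep $L=3+2\log k$.

**Lemma 5.** *Let $|U|\le k'$, $f=G\mathbf 1_U$ and $s>0$. Let $P$ be a set on which $f\ge s$, and let $j\notin U\cup P$. Put*
$$K_j=1+\frac{L+|f_j|}s,\qquad\xi_j=\max_{l\in U\setminus\{j\}}(G_{jl})_+,$$
*where an empty maximum is zero. Then*
$$\|G_{Pj}\|_2^2\le2+\frac{2K_j}{k'}\|G_{Pj}\|_1+\frac{2|P|}{k'}\,\xi_j.$$

*Proof.* Take $T\subset P$ with $|T|\le k'$. Let $\beta$ minimize $\|d_j-D\beta\|_2$ among vectors that are supported on $T\cup U$ and nonnegative on $U\setminus T$. It is the unconstrained regression on its own support, so $\|\beta_+\|_1<1$.

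Optimality gives $G_{jl}\le(G\beta)_l$ for all $l\in U$. Also, $f\le L$ everywhere by (9), and $\beta_-$ is supported on $T$. Summing over $U$ gives
$$f_j\le\beta^Tf\le L-s\|\beta_-\|_1.$$
Thus $\|\beta\|_1\le K_j$. The fit $D\beta$ is at least as good as the projection onto the span of $T$. Therefore
$$\tfrac12\|G_{Tj}\|_2^2\le\|D\beta\|_2^2=\langle d_j,D\beta\rangle\le K_j\|G_{Tj}\|_\infty+\xi_j.\tag{11}$$

Sort $P$ by decreasing $|G_{tj}|$ and cut it into consecutive blocks $T_1,T_2,\dots$ of size $k'$, the last possibly smaller. The first block contributes at most $2$ to $\|G_{Pj}\|_2^2$. For $b\ge2$, we have $\|G_{T_bj}\|_\infty\le\|G_{T_{b-1}j}\|_1/k'$. Summing (11) over these blocks proves the lemma. □

**Lemma 6.** *Let $V$ be a set of $v$ atoms, with $10k\le v\le k^{5/3}/L^2$. Suppose that each row of $G_V$ has $\ell_1$ norm at most $40L^2v/k$. Then $V$ has a partition into sets $V_1,V_2$, each of size at most $2v/3$, such that*
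$$\sum_{t\in V_1,\ j\in V_2}G_{tj}^2\le CLv.$$

*Proof.* Let $\nu$ minimize $\nu^TG\nu$ over vectors in $[0,1]^V$ with sum $v/2$. If $\nu_t<1$ and $\nu_l>0$, optimality gives $(G\nu)_t\ge(G\nu)_l$. Averaging over $l$ with weights $\nu_l$ shows that $(G\nu)_t\ge0$ whenever $\nu_t<1$.

At most $v/2$ entries of $\nu$ equal $1$, and at least $v/3$ entries are at least $1/4$. So we can choose $V_2$ with
$$\{l:\nu_l=1\}\subset V_2\subset\{l:\nu_l\ge1/4\},\qquad v/3\le|V_2|\le v/2.$$
Let $V_1=V\setminus V_2$.

Put $p=k/(10v)\le1/100$ and $s=\sqrt p$. Form $U$ by including each $l\in V$ independently with probability $p\nu_l$. Since $\mathbb E|U|=k/20$, we have $\Pr[|U|>k']\le0.1$. Let
$$f=G\mathbf 1_U,\qquad P=\{t\in V_1:f_t\ge s\}.$$
Call $t\in V_1$ *heavy* if $\sum_{l\in V_2}G_{tl}^2\ge\Lambda$, where $\Lambda$ is a large absolute constant. We claim that a heavy atom lies in $P$ with probability at least $0.3$.

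To see this, write $f_t=f'+f''$, where $f'$ collects the terms with $|G_{tl}|>s$. Since $ks^2>2$, there are fewer than $k$ such entries. Their squares sum to at most $2$, and their magnitudes sum to at most $2/s$. Hence $\mathbb E|f'|\le2s$, and $\Pr[|f'|>20s]\le0.1$.

We have $\mathbb Ef_t=p(G\nu)_t\ge0$, so $\mathbb Ef''\ge-2s$. The variance of $f''$ is at least $s^2(\Lambda-2)/5$, and its independent centered summands are bounded by $s$. For large $\Lambda$, the Berry–Esseen theorem gives $\Pr[f''\ge21s]\ge0.4$. This proves the claim.

For a heavy $t$ and any $j\in V_2$, the events $t\in P$, $j\notin U$ and $|U|\le k'$ therefore hold together with probability at least $0.3-0.01-0.1>1/6$. Lemma 5 gives
$$\frac16\sum_{t\text{ heavy}}\ \sum_{j\in V_2}G_{tj}^2\le\sum_{j\in V_2}\Big(2+\frac{CL^2v}{k^2}\,\mathbb EK_j+\frac{Cv}k\,\mathbb E\xi_j\Big).\tag{12}$$

The assumption on row norms gives $\mathbb E|f_j|\le4L^2$, so $\mathbb EK_j\le CL^2\sqrt{v/k}$. By (9), $\mathbb E\xi_j\le2/k+pL\le CLk/v$. The right side of (12) is thus at most
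$$Cv\Big(L+\frac{L^4v^{3/2}}{k^{5/2}}\Big)\le CLv.$$
The atoms of $V_1$ that are not heavy contribute at most $\Lambda v$. □

*Proof of Theorem 5.* Start with any set of $n_0=\min(n,\lfloor k^{5/3}/L^2\rfloor)$ atoms. We split it recursively until all pieces have fewer than $20k$ atoms.

Consider a piece of size $v\ge20k$. By (10), the rows of its Gram matrix have average $\ell_1$ norm at most $2Lv/k$. Discard the atoms whose rows have norm above $20L^2v/k$. This removes at most a fraction $1/(10L)$ of the piece. The remaining set satisfies the hypotheses of Lemma 6, which we use to split it.

Each split reduces the size by a factor of at least $3/2$, so there are at most $L$ levels. The set $W$ of atoms that are never discarded has $|W|\ge0.9n_0$.

At each level, the pairs that are separated contribute at most $CLn_0$ to $\|G_W\|_F^2$. Within a final piece, each row contributes at most $40$. Hence $\|G_W\|_F^2\le CL^2n_0$, and (8) gives $m\ge cn_0/L^2$. □

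## 6. Conclusion

We have characterized the dictionaries, with any $k+1$ atoms independent, on which NOMP never selects a wrong atom for a nonnegative $k$-sparse input. The condition ignores negative regression coefficients, and suitable signed dictionaries turn this freedom into a polynomial saving in dimension. For well-conditioned dictionaries with $k^2$ atoms, the exponent of $k$ is $2$ for OMP and $3/2$ for the nonnegative homotopy encoder. For NOMP it lies between $5/3$ and $7/4$, and the upper bound comes with a constant relative noise tolerance.

We have not determined the exact exponent for NOMP. Our lower bounds do not cover ill-conditioned dictionaries, and our upper bounds concern designed dictionaries. Whether learned dictionaries can gain in the same way, by penalizing only positive correlations between atoms, remains to be studied.
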